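# CONSENSUS-BASED OPTIMIZATION WITH REPULSION: TRACKING A MOVING MINIMIZER BEYOND TWO PARTICLES ON A LINE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus-based optimization with repulsion is known to capture a slowly moving minimizer for two noiseless particles on a line with equal drift and repulsion rates. We extend this result in two directions.

First, we treat $d+1$ affinely independent noiseless particles in $\mathbb R^d$, for every $d$. Suppose that repulsion exceeds drift and that the objective is a bounded perturbation of a radial function of at least quadratic growth. Then the expanding simplex eventually encloses, forever, any continuous minimizer path of subexponential growth. Its circumcenter tracks uniformly continuous and Brownian paths with vanishing error. For equal rates and $d\ge2$, enclosure can fail, but the particles lock onto a level set of any sufficiently slowly varying, smooth, strongly convex objective.

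Second, on the line we allow noise and any number of particles, for unimodal objectives with a uniform growth condition. If repulsion compensates drift and noise, three or more distinct particles capture the minimizer at arbitrarily large times, up to a sharp exponential growth rate of its path. In the original two-particle setting we find the optimal speed bound.

*Key words and phrases.* Consensus based optimization; online optimization; repulsion; tracking.

## 1. Introduction

Consensus-based optimization (CBO) is a derivative-free method in which particles are attracted to a Gibbs-weighted average of their positions [8]. For static objectives, its convergence has been studied in the mean-field regime [3, 5] and for finitely many particles with common noise [6]. Consensus is an obstacle when the objective changes in time, since a collapsed swarm cannot move. Bae, Ha, Kang, Min and Yoo [1] therefore added a repulsion of rate $\lambda_1$ to the drift of rate $\lambda_0$, obtaining the R-CBO model.

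Their main result [1, Theorem 2.1] concerns dimension $d=1$, $N=2$ particles, noise intensity $\sigma=0$, equal rates $\lambda_0=\lambda_1=\lambda$ and strictly convex objectives. The gap $d_0$ between the particles is then constant. They show that the minimizer enters this gap and stays in it if its speed is bounded by some

$$R<\frac{\beta m d_0^2\lambda}{2+\beta m d_0},\tag{1.1}$$

where $\beta$ is the inverse temperature and $m$ is a slope bound. We know of no other tracking theorem for this model. The average-drift variant in [2] comes with consensus and static error estimates, and the repelling force in [7] is of a different kind.

In this paper, we obtain the following results.

- **Any dimension, $\lambda_1>\lambda_0$** (Theorem 3.1). For $N=d+1$ and $\sigma=0$, we prove permanent enclosure from every nondegenerate simplex, together with an error bound for the circumcenter. The objective must be radial with at least quadratic growth, up to a bounded perturbation, and the minimizer must grow at an exponential rate below $\lambda_1-\lambda_0$. Neither convexity nor a speed bound is needed. Both online test functions of [1, Section 3.2] are covered, including the Rastrigin function shifted by a Brownian motion.

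- **Any dimension, $\lambda_1=\lambda_0$** (Theorem 3.3). For $N=d+1$, $\sigma=0$ and slowly varying $C^1$ strongly convex objectives, the objective values of the particles eventually agree up to $O(1/\beta)$. For $d=1$ this gives capture. For isotropic quadratics in the plane it gives an asymptotic tracking error $O(1/\beta)$. Enclosure itself can fail when $d\ge 2$ (Proposition 3.5).

- **Any $N$ and any noise on the line** (Theorem 4.1). Let the objective be uniformly unimodal and let $\lambda_1\ge\lambda_0+\sigma^2/2$. For $N\ge3$, capture occurs at arbitrarily large times whenever the exponential growth rate of the minimizer is below $(N-1)\lambda_1-\lambda_0-\sigma^2/2$, and this rate is sharp. In the setting of [1], we replace the bound in (1.1) by the optimal one, $\lambda d_0\tanh(\beta md_0/2)$ (Theorem 4.2).

Our starting point is that the conserved gap of [1] is the one-dimensional case of an exact law for the volume of a simplex. We factor out the noise by a geometric Brownian motion as in [6], and (3.3) below is an elementary finite-particle version of the quantitative Laplace principle of [5]. The idea of following an optimum with a simplex of $d+1$ points goes back to [10], for a different algorithm.

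The rest of this paper is organized as follows. Section 2 recalls the model and derives its basic identities. Section 3 treats simplices in $\mathbb R^d$, and Section 4 treats the stochastic model on the line.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $|\cdot|$ for the Euclidean or Frobenius norm. We denote by $P$ the orthogonal projection of $\mathbb R^N$ onto $H:=\{z:\sum_i z_i=0\}$, and by $\frac{d^+}{dt}$ the right derivative. Positive constants $c,C$ may change from line to line and may depend on the data and the sample path, but not on time.

## 2. CBO with repulsion

In this section, we collect the facts common to all our results. The R-CBO model of [1], with the componentwise noise of [4], reads

$$\begin{cases}dx_i=\lambda_0(M-x_i)\,dt-\lambda_1N\omega_i(\bar x-x_i)\,dt+\sigma(M-x_i)\odot dW_t,\quad i\in[N],\\[1mm] \omega_i=\dfrac{e^{-\beta L(t,x_i)}}{\sum_je^{-\beta L(t,x_j)}},\qquad M=\sum_j\omega_jx_j,\qquad \bar x=\dfrac1N\sum_jx_j.\end{cases}\tag{2.1}$$

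Here $N\ge2$, $\lambda_0,\lambda_1,\beta>0$, $\sigma\ge0$, and $W$ is a $d$-dimensional Brownian motion common to all particles. The initial data are deterministic.

Throughout, $L$ is adapted and, almost surely, continuous in $(t,x)$ and locally Lipschitz in $x$, locally uniformly in $t$. We fix a continuous path $x^*(t)$ of global minimizers of $L(t,\cdot)$. The coefficients in (2.1) are locally Lipschitz with linear growth, so there is a unique global solution. For $\sigma=0$, all statements are understood path by path.

We set

$$y_i:=x_i-\bar x,\qquad a_i:=N\omega_i-1,\qquad v:=M-\bar x=\frac1N\sum_ia_iy_i,\qquad \kappa:=\lambda_1-\lambda_0-\frac{\sigma^2}2.$$

Note that $a=(a_i)\in H$ is bounded. Let $Y$ be the $N\times d$ matrix with rows $y_i$, and let $D:=\max_{i,j}|x_i-x_j|$.

**Lemma 2.1.** *The following assertions hold.*

(1) *We have $d\bar x=(\lambda_0+\lambda_1)v\,dt+\sigma v\odot dW_t$. The $k$-th column of $Y$ equals $e^{\kappa t-\sigma W_t^k}z^k(t)$, where $z=z^k\in H$ satisfies*

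$$\dot z=\lambda_1P\operatorname{diag}(a)z,\qquad \frac12\frac{d}{dt}|z|^2\le\lambda_1\min\Big\{N-2,\ \max_i|a_i|\Big\}|z|^2.\tag{2.2}$$

(2) *If $\sigma=0$, then*

$$\dot x_i=\lambda_0v+(\kappa+\lambda_1a_i)y_i=\sum_j(\lambda_0\omega_j-\lambda_1\omega_i)(x_j-x_i).\tag{2.3}$$

(3) *If $\sigma=0$ and $N=d+1$, the volume of the simplex with vertices $x_i(t)$ satisfies*

$$\operatorname{Vol}(t)=e^{d\kappa t}\operatorname{Vol}(0).\tag{2.4}$$

*Proof.* Averaging (2.1) gives the equation for $\bar x$, and hence

$$dy_i=(\lambda_1-\lambda_0)y_i\,dt+\lambda_1(a_iy_i-v)\,dt-\sigma y_i\odot dW_t.$$

Itô's formula yields the equation in (2.2). The inequality follows from $\frac12\frac d{dt}|z|^2=\lambda_1\sum_ia_iz_i^2$ and from $z_i^2\le\frac{N-1}N|z|^2$ on $H$. Assertion (2) is a rearrangement of (2.1).

For (3), view $Y$ as a linear map from $\mathbb R^d$ to the $d$-dimensional space $H$. The volume is a fixed multiple of $|\det Y|$. The trace of $P\operatorname{diag}(a)$ on $H$ is $(1-\frac1N)\sum_ia_i=0$, so Liouville's formula gives (2.4). □

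The next result explains why we only consider $\kappa\ge0$.

**Proposition 2.2.** *Let $\kappa<0$, and let $L$ be deterministic and independent of time. Fix $\bar x(0)$ and $r>0$. As $D(0)\to0$, the probability that some particle ever leaves the ball of radius $r$ about $\bar x(0)$ tends to zero.*

*Proof.* Let $\tau$ be the first time at which a particle reaches the boundary of the ball or $\max_i|a_i|\ge|\kappa|/(2\lambda_1)$. By (2.2), for $t\le\tau$,

$$|v(t)|\le|Y(t)|\le|Y(0)|Z_t,\qquad Z_t:=\max_ke^{\kappa t/2-\sigma W^k_t}.$$

The variables $\sup_tZ_t$, $\int_0^\infty Z_t\,dt$ and $\int_0^\infty Z_t^2\,dt$ are almost surely finite and do not depend on the initial data. By the equation for $\bar x$, it follows that $\sup_{t\le\tau}(|Y(t)|+|\bar x(t)-\bar x(0)|)\to0$ in probability. Inside the ball we have $\max_i|a_i|\le C|Y|$. Hence $\mathbb P(\tau<\infty)\to0$. □

## 3. R-CBO in arbitrary dimension

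In this section, we work under the following condition.

- $(\mathcal F1)$: $\sigma=0$, $N=d+1$, and the initial positions are affinely independent.

Fewer than $d+1$ particles cannot enclose a point in the interior of their convex hull. By (2.4), the simplex never degenerates. Its *circumcenter* $x^c(t)$, the unique point equidistant from all particles, is therefore well defined. For $d=1$ it is the mean $\bar x$.

### 3.1. Dominant repulsion

We complete the framework as follows.

- $(\mathcal F2)$: There are $m>0$ and $b_0\ge0$ such that, whenever $|y-x^*(t)|\ge|x-x^*(t)|$,
$$L(t,y)-L(t,x)\ge m\big(|y-x^*(t)|^2-|x-x^*(t)|^2\big)-b_0.$$

- $(\mathcal F3)$: $\kappa=\lambda_1-\lambda_0>0$, and $|x^*(t)|\le Ce^{\nu t}$ for some $\nu\in[0,\kappa)$.

For $\sigma=0$, the model commutes with invertible linear changes of variables. Thus any inner-product norm may be used in $(\mathcal F2)$, provided that the circumcenter is taken in the same norm. In this way all bounded perturbations of $(x-x^*(t))^\top A(x-x^*(t))$ are covered, for fixed positive definite $A$.

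**Theorem 3.1.** *Suppose that $(\mathcal F1)$–$(\mathcal F3)$ hold. Then the following assertions hold.*

(1) *We have $ce^{\kappa t}\le D(t)\le Ce^{\kappa t}$, and all barycentric coordinates of $x^*(t)$ with respect to the simplex converge to $1/(d+1)$. In particular, there is a finite time $t_e$ such that*

$$x^*(t)\in\operatorname{int}\operatorname{conv}\{x_1(t),\dots,x_{d+1}(t)\},\qquad\forall\,t\ge t_e.$$

(2) *For all sufficiently large $t$,*

$$|x^c(t)-x^*(t)|\le Ce^{-\kappa t}+C\sup_{0\le\tau\le1}\Big(|x^*(t)-x^*(t-\tau)|-ce^{\kappa t}\tau\Big).\tag{3.1}$$

*Proof.* Put $V:=\frac1N\sum_i|y_i|^2$. For $z\in\mathbb R^d$, define $\ell^z\in H$ by

$$\ell_i^z:=|x_i-z|^2-\frac1N\sum_j|x_j-z|^2=|y_i|^2-V+2y_i\cdot(\bar x-z).\tag{3.2}$$

We split the proof into four steps.

• **Step A (an estimate for the weights).** We claim that, with $B:=(b_0+N/\beta)/m$,

$$\frac1N\langle a,\ell^z\rangle=\sum_i\omega_i\ell_i^z\le-\frac{|\ell^z|}N+B+4D|x^*-z|,\qquad\forall\,z\in\mathbb R^d.\tag{3.3}$$

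Let $u_i:=\ell_i^{x^*}-\min_j\ell_j^{x^*}-b_0/m$. Comparing $x_i$ with the particle closest to $x^*$, we obtain $\omega_i\le e^{-\beta mu_i}$ from $(\mathcal F2)$. Hence $\omega_iu_i\le1/(\beta m)$, and summation gives

$$\sum_i\omega_i\ell_i^{x^*}\le\min_i\ell_i^{x^*}+B.$$

By (3.2), replacing $x^*$ with $z$ changes each entry by at most $2D|x^*-z|$.

It remains to check that $\min_i\ell_i\le-|\ell|/N$ for $\ell\in H$. Summing $(\ell_{\max}-\ell_i)(\ell_i-\ell_{\min})\ge0$ over $i$ gives $|\ell|^2\le N\ell_{\max}|\ell_{\min}|\le N^2\ell_{\min}^2$. This proves (3.3).

• **Step B (a Lyapunov functional).** Set

$$F:=V+\theta|\bar x|^2,\qquad\theta:=\frac{2\lambda_1}{\lambda_0+\lambda_1}.$$

Lemma 2.1 gives

$$\dot V=2\kappa V+\frac{2\lambda_1}N\sum_ia_i|y_i|^2,\qquad\theta\frac d{dt}|\bar x|^2=4\lambda_1\bar x\cdot v.$$

On the other hand, (3.2) gives $\sum_i\omega_i\ell_i^0=\frac1N\sum_ia_i|y_i|^2+2\bar x\cdot v$. We arrive at the identity

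$$\dot F=2\kappa F-2\kappa\theta|\bar x|^2+2\lambda_1\sum_i\omega_i\ell_i^0.$$

Let $\tilde F:=e^{-2\kappa t}F$. Using (3.3), $D\le2\sqrt{NF}$ and $(\mathcal F3)$, we find

$$\frac{d\tilde F}{dt}+e^{-2\kappa t}\Big(2\kappa\theta|\bar x|^2+\frac{2\lambda_1}N|\ell^0|\Big)\le Ce^{-(\kappa-\nu)t}(1+\tilde F).$$

By Grönwall's inequality, $\tilde F$ is bounded. Consequently $e^{-2\kappa t}|\bar x|^2$ and $e^{-2\kappa t}|\ell^0|$ are integrable on $[0,\infty)$.

The rescaled positions $e^{-\kappa t}x_i$ are bounded, and so are their derivatives by (2.3). The two integrable functions are therefore Lipschitz, and they must tend to zero (Barbalat's lemma). Thus

$$|\bar x(t)|=o(e^{\kappa t}),\qquad|\ell^0(t)|=o(e^{2\kappa t}).\tag{3.4}$$

• **Step C (proof of (1)).** The singular values of $e^{-\kappa t}Y:\mathbb R^d\to H$ are bounded by Step B. Their product is a positive constant by (2.4). Hence

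$$\text{all singular values of }Y(t)\text{ lie in }[ce^{\kappa t},Ce^{\kappa t}].\tag{3.5}$$

This gives the bounds on $D$. If $p\in\mathbb R^N$ is the vector of barycentric coordinates of $x^*$, then $Y^\top Pp=x^*-\bar x$. By (3.4), (3.5) and $(\mathcal F3)$,

$$|Pp|\le Ce^{-\kappa t}|x^*-\bar x|\to0.$$

This proves (1).

• **Step D (proof of (2)).** Fix a large $t$. Put $r:=e^{\kappa t}$ and $z:=x^*(t)$, and consider $\ell(s):=\ell^z(s)$ for $s\in[t-1,t]$. Dots now denote derivatives in $s$, and $o(\cdot)$ refers to $t\to\infty$, uniformly in $s$. By (3.2), (3.4) and $(\mathcal F3)$,

$$|\bar x-z|=o(r),\qquad|y_i|^2=V+o(r^2),\qquad|\ell|=o(r^2).$$

Since $|\dot x_i|\le Cr$, equation (2.3) gives

$$\frac12\frac d{ds}|x_i-z|^2=y_i\cdot\dot x_i+o(r^2)=\lambda_0\,y_i\cdot v+(\kappa+\lambda_1a_i)V+o(r^2).$$

We subtract the average over $i$ and use $v=Y^\top a/N$ to obtain

$$\dot\ell=2Ka+o(r^2),\qquad K:=\lambda_1VI+\frac{\lambda_0}NYY^\top.$$

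The symmetric matrix $K$ satisfies $cr^2I\le K\le Cr^2I$ and $|\dot K|\le Cr^2$. Hence $Q:=r^2\langle\ell,K^{-1}\ell\rangle$ is comparable to $|\ell|^2$, and

$$\dot Q=4r^2\langle a,\ell\rangle+o(r^2)|\ell|+O(|\ell|^2).$$

The last term is also $o(r^2)|\ell|$. For large $t$, (3.3) therefore yields

$$\dot Q\le-3r^2|\ell|+Cr^2\big(1+r|x^*(s)-z|\big).$$

Thus there are constants $c_1,C_1>0$, independent of $t$, such that $n:=\sqrt Q$ satisfies

$$\dot n(s)\le-c_1r^2\qquad\text{whenever}\qquad n(s)>C_1\big(1+r|x^*(s)-z|\big).$$

Since $n(t-1)=o(r^2)$ and $n\ge0$, the condition on the right cannot hold on all of $[t-1,t]$. Let $t-\tau$ be the last time in this interval at which it fails. Then

$$n(t)\le C_1\big(1+r|x^*(t-\tau)-x^*(t)|\big)-c_1r^2\tau.$$

Finally, $\ell^{x^c}=0$, so (3.2) gives $\ell(t)=2Y(t)(x^c(t)-z)$. By (3.5), $|x^c(t)-z|\le Cn(t)/r$, which proves (3.1). □

The simplex in Theorem 3.1 expands, so enclosure alone does not locate the minimizer accurately. The circumcenter does, as the next corollary shows.

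**Corollary 3.2.** *Suppose that $(\mathcal F1)$ and $(\mathcal F2)$ hold and that $\lambda_1>\lambda_0$. Then $|x^c(t)-x^*(t)|$*

(1) *tends to zero if $x^*$ is uniformly continuous;*

(2) *is $O(e^{-\kappa t})$ if $x^*$ is Lipschitz, whatever its Lipschitz constant;*

(3) *is almost surely $O(e^{-\kappa't})$ for every $\kappa'<\kappa$ if $x^*$ is a Brownian motion.*

*Proof.* Condition $(\mathcal F3)$ holds in all three cases. In case (1), for each $\varepsilon>0$ we have $|x^*(t)-x^*(t-\tau)|\le\varepsilon+C_\varepsilon\tau$, so the supremum in (3.1) is eventually at most $\varepsilon$. In case (2), it is eventually zero.

In case (3), fix $\alpha\in(0,1/2)$, and let $A_t$ be the $\alpha$-Hölder constant of $x^*$ on $[t-1,t]$. Brownian Hölder constants on bounded intervals have finite moments, so $A_t=O(t)$ almost surely by the Borel–Cantelli lemma. The supremum in (3.1) is at most $CA_t^{1/(1-\alpha)}e^{-\kappa t\alpha/(1-\alpha)}$. It remains to take $\alpha$ close to $1/2$. □

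For example, the online Rastrigin function of [1],

$$L(t,x)=\frac1d\sum_{k=1}^d\Big[(x^k-B_t^k)^2-10\cos\big(2\pi(x^k-B_t^k)\big)+10\Big],$$

satisfies $(\mathcal F2)$ with $m=1/d$ and $b_0=20$. Its Brownian minimizer $B_t$ is therefore tracked with exponentially small error in every dimension, for every fixed $\beta>0$.

### 3.2. Equal rates

We next return to the regime $\lambda_0=\lambda_1$ of [1], where the volume is conserved. No symmetry of the objective is required here.

- $(\mathcal F4)$: $\lambda_0=\lambda_1=\lambda$. The function $L$ is $C^1$ in $(t,x)$ and $\mu$-strongly convex in $x$, and
$$|\partial_tL(t,x)-\partial_tL(t,y)|\le\mu R|x-y|.$$

For $L=\frac\mu2|x-x^*(t)|^2$, the last condition means $|\dot x^*|\le R$. We set

$$f_i:=L(t,x_i)-L(t,x^*(t)),\qquad\Delta:=\max_if_i-\min_if_i,\qquad U:=\Delta D,$$

$$\delta:=(d!\operatorname{Vol}(0))^{1/d},\qquad\rho:=\Big(\frac2\mu\max_if_i(0)\Big)^{1/2},\qquad\chi(s):=\frac{1-e^{-\beta s}}N.$$

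By (2.4) and Hadamard's inequality, $D(t)\ge\delta$ for all $t$. The relevant thresholds are

$$U_*:=\frac{\mu\delta^3}{30N},\qquad R_0:=\frac{\lambda U_*}{2\mu\rho^2}\,\chi\Big(\frac{U_*}{2\rho}\Big),\qquad R_1:=\frac{\lambda\delta}{10}\,\chi\Big(\frac{U_*}\delta\Big).$$

Since $\delta\le D(0)\le2\rho$, we have $0<R_0<R_1$.

**Theorem 3.3.** *Suppose that $(\mathcal F1)$ and $(\mathcal F4)$ hold. Then the following assertions hold.*

(1) *If $R<R_0$, then $U(t_e)\le U_*$ for some $t_e\le\rho/(2(R_0-R))$.*

(2) *If $R<R_1$ and $U(t_0)\le U_*$, then $U(t)\le U_*$ for all $t\ge t_0$, and*

$$\limsup_{t\to\infty}U(t)\le U_\infty:=-\frac\delta\beta\log\Big(1-\frac{10NR}{\lambda\delta}\Big).$$

*In particular, $\limsup_{t\to\infty}\Delta(t)\le U_\infty/\delta$ whenever $R<R_0$.*

*Proof.* Let $w$ and $b$ be indices maximizing and minimizing $f_i$, respectively. Put $\eta:=\omega_b-\omega_w$. Since $\omega_b\ge1/N$,

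$$\chi(\Delta)\le\eta\le\beta\Delta.\tag{3.6}$$

The minimal value of $L(t,\cdot)$ has derivative $\partial_tL(t,x^*(t))$, by the envelope theorem. Thus (2.3) gives

$$\dot f_i=\lambda\sum_j(\omega_j-\omega_i)\nabla L(t,x_i)\cdot(x_j-x_i)+\partial_tL(t,x_i)-\partial_tL(t,x^*).\tag{3.7}$$

We combine this with strong convexity:

$$\nabla L(t,x_i)\cdot(x_j-x_i)\le f_j-f_i-\frac\mu2|x_j-x_i|^2.\tag{3.8}$$

(1) For $i=w$, all factors $\omega_j-\omega_w$ are nonnegative. We keep only the term $j=b$ and use $|x_w-x^*|\le(2f_w/\mu)^{1/2}$ to get

$$\frac{d^+}{dt}\max_if_i\le-\lambda\Delta\chi(\Delta)+R\Big(2\mu\max_if_i\Big)^{1/2}.\tag{3.9}$$

Suppose that $U>U_*$ and $\max_if_i\le\mu\rho^2/2$. Then $D\le2\rho$ and $\Delta>U_*/(2\rho)$, so the right side of (3.9) is at most $-\mu\rho(R_0-R)$. Hence, as long as $U>U_*$, the nonnegative quantity $\max_if_i$ decreases at least at this rate from its initial value $\mu\rho^2/2$. This proves (1).

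(2) Suppose that $\Delta>0$, and choose $w,b$ realizing the right derivative of $\Delta$. From (3.7) and (3.8), after discarding a nonpositive term,

$$\frac{d^+\Delta}{dt}\le\lambda N\eta\Delta-\frac{\lambda\mu}2\Sigma+\mu RD,$$

where

$$\Sigma:=\sum_j\Big[(\omega_j-\omega_w)|x_j-x_w|^2+(\omega_b-\omega_j)|x_j-x_b|^2\Big].$$

Let $s_0:=|x_w-x_b|$ and $s_j:=\min\{|x_j-x_w|,|x_j-x_b|\}$. Treating $j=w$ and $j=b$ separately, we see that $\Sigma\ge\eta(2s_0^2+\sum_{j\in[N]}s_j^2)$. For a pair $j\ne k$ realizing the diameter, the Cauchy–Schwarz inequality gives

$$D^2\le(s_j+s_0+s_k)^2\le\frac52(s_j^2+2s_0^2+s_k^2).$$

Therefore $\Sigma\ge\frac25\eta D^2$. Moreover, (2.3) gives $|\dot x_i|\le\lambda N\eta D$, so that $\frac{d^+D}{dt}\le2\lambda N\eta D$. Altogether,

$$\frac{d^+U}{dt}\le D\Big[\lambda\eta\Big(3N\Delta-\frac\mu5D^2\Big)+\mu RD\Big].$$

If $U\le U_*$, then $3N\Delta\le\mu D^2/10$. Since $s\mapsto s\chi(U/s)$ is increasing, (3.6) also gives $\eta D\ge\delta\chi(U/\delta)$. Hence

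$$\frac{d^+U}{dt}\le\mu D^2\Big[R-\frac{\lambda\delta}{10}\chi\Big(\frac U\delta\Big)\Big]\qquad\text{whenever }0<U\le U_*.\tag{3.10}$$

The bracket is strictly decreasing in $U$ and vanishes at $U_\infty<U_*$. As $D\ge\delta$, both claims in (2) follow. □

For $d=1$, a minimizer outside the open interval between the particles forces $U\ge\mu\delta^3/2>U_*$. Thus Theorem 3.3 gives permanent capture on the line. In higher dimensions it has the following consequence.

**Corollary 3.4.** *Suppose that $(\mathcal F1)$ holds, that $\lambda_0=\lambda_1$, and that $L=\frac\mu2|x-x^*(t)|^2$, where $x^*$ is $C^1$ and $|\dot x^*|\le R<R_0$. If $d=2$, then*

$$\limsup_{t\to\infty}|x^c(t)-x^*(t)|\le\frac{2U_\infty}{\mu\delta^2}=O(1/\beta).$$

*If $d\ge3$, then $|x^c(t)-x^*(t)|\le d\,U(t)\,[2(\rho+Rt)]^{d-2}/(\mu\delta^d)$, with $U$ bounded as in Theorem 3.3.*

*Proof.* We have $f_i-f_j=\mu(x_i-x_j)\cdot(x^c-x^*)$. If $x^c\ne x^*$, every edge therefore has a component of size at most $\Delta/(\mu|x^c-x^*|)$ in the direction of $x^c-x^*$. We expand $\delta^d=|\det(x_i-x_N)_{i\le d}|$ along this direction and bound the minors by $D^{d-1}$. This gives

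$$|x^c-x^*|\le\frac{d\,UD^{d-2}}{\mu\delta^d}.$$

Finally, (3.9) implies $(2\max_if_i/\mu)^{1/2}\le\rho+Rt$, and hence $D\le2(\rho+Rt)$. □

For $d\ge2$, enclosure cannot be added to the conclusion of Theorem 3.3.

**Proposition 3.5.** *Let $d\ge2$, $N=d+1$, $\sigma=0$, $\lambda_0=\lambda_1$ and $L(t,x)=|x|^2/2$. For every $r>0$, there is a nonempty open set of initial simplices for which all particles remain forever in the half-space $\{x^1>r\}$.*

*Proof.* Choose $d+1$ affinely independent points in the cap $\{|x|=2r,\ x^1>r\}$. For initial data near this configuration, $U(0)$ is small and $\delta$ is bounded above and away from zero. Since $R=0$, (3.10) gives $U(t)\le U(0)e^{-ct}$ with a locally uniform $c$. By (3.6),

$$|\dot x_i|\le\lambda N\eta D\le\lambda N\beta U.$$

The total displacement of each particle is thus at most $CU(0)$, which tends to zero as the initial data approach the chosen configuration. □

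Together with Proposition 2.2, this shows that the condition $\lambda_1>\lambda_0$ in Theorem 3.1 is necessary for $d\ge2$, even for a static quadratic objective.

## 4. R-CBO on the line

In this section, we allow any $N\ge2$ and any $\sigma\ge0$. Our framework is the following.

- $(\mathcal F5)$: $d=1$, $x_1(0)<\dots<x_N(0)$, and $\kappa\ge0$.

- $(\mathcal F6)$: There is a nondecreasing function $\psi\ge0$, positive on $(0,\infty)$ and with $\liminf_{s\to\infty}\psi(s)/s>0$, such that almost surely
$$L(t,y)-L(t,x)\ge\psi(|y-x|)\qquad\text{whenever $x$ lies in the closed interval between $x^*(t)$ and $y$}.$$

Condition $(\mathcal F6)$ covers uniformly strongly convex objectives, as well as nonconvex ones such as $2|x-x^*|+\sin|x-x^*|$.

The particles keep their order. Indeed, (2.2) gives

$$\frac d{dt}(z_i-z_j)=\lambda_1\big[a_i(z_i-z_j)+(a_i-a_j)z_j\big].$$

On bounded time intervals, the right side is at most $C|z_i-z_j|$ in absolute value, because $L$ is locally Lipschitz. Hence no collision occurs.

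We say that the minimizer is *recurrently captured* if $x_1(t)<x^*(t)<x_N(t)$ for an unbounded set of times. We also put

$$\gamma:=\kappa+(N-2)\lambda_1=(N-1)\lambda_1-\lambda_0-\frac{\sigma^2}2.$$

**Theorem 4.1.** *Suppose that $(\mathcal F5)$ and $(\mathcal F6)$ hold. Then the following assertions hold almost surely.*

(1) *If $\gamma>0$, which is automatic for $N\ge3$, and*

$$\liminf_{t\to\infty}\frac1t\log(1+|x^*(t)|)<\gamma,$$

*then the minimizer is recurrently captured.*

(2) *If this lower limit is greater than $\gamma$, then the minimizer eventually stays outside $[x_1,x_N]$.*

(3) *If $\gamma=0$, $\sigma>0$ and $x^*$ grows at most polynomially, then the minimizer is recurrently captured.*

*Proof.* We use the following consequence of the Dambis–Dubins–Schwarz theorem and the law of the iterated logarithm [9]. For a continuous local martingale $I$ starting at zero, almost surely

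$$|I_t|\le C_\varepsilon(1+\langle I\rangle_t)^{1/2+\varepsilon},\qquad\forall\,t\ge0,\ \varepsilon>0.\tag{4.1}$$

By (2.2), $|v|\le|Y|\le Ce^{\gamma t-\sigma W_t}$. The equation for $\bar x$ and (4.1) then give $\max_i|x_i(t)|\le e^{(\gamma+o(1))t}$. This proves (2).

For (1) and (3), consider a sample path on which recurrent capture fails. By continuity and reflection symmetry, we may assume that $x^*(t)\ge x_N(t)$ for all $t\ge T$, for some finite $T$. Then $a_1\le\dots\le a_N$ for $t\ge T$. Let $G:=x_N-x_{N-1}>0$ be the leading gap.

• **Step A (the leading gap drives the leader).** We have

$$dx_N=\lambda_1N\omega_Ny_N\,dt-(x_N-M)(\lambda_0\,dt+\sigma\,dW_t).$$

For $t\ge T$, we have $N\omega_N\ge1$ and $y_N\ge G/2$. Moreover, $(\mathcal F6)$ gives

$$0\le x_N-M=\sum_j\omega_j(x_N-x_j)\le N\sup_{s\ge0}se^{-\beta\psi(s)}<\infty.$$

By (4.1), the stochastic integral is $o(t)$ on the event under consideration. Hence

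$$x^*(t)\ge x_N(t)\ge\frac{\lambda_1}2\int_T^tG(s)\,ds-C(1+t).\tag{4.2}$$

• **Step B (growth of the gap).** Let $g:=z_N-z_{N-1}$, so that $G=e^{\kappa t-\sigma W_t}g$. We claim that, for $t\ge T$,

$$\dot g=\lambda_1(a_Nz_N-a_{N-1}z_{N-1})\ge\lambda_1\frac{N-2}{N-1}\,a_Ng.\tag{4.3}$$

⋄ *Case B.1: $z_{N-1}\ge0$.* Then $a_Nz_N-a_{N-1}z_{N-1}\ge a_Ng$, and $a_N\ge0$.

⋄ *Case B.2: $z_{N-1}<0$.* Both $a$ and $z$ are ordered and have zero sum. Therefore $a_{N-1}\ge-a_N/(N-1)$ and $z_N\ge(N-1)|z_{N-1}|$. It follows that

$$a_Nz_N-a_{N-1}z_{N-1}\ge a_N\Big(z_N-\frac{|z_{N-1}|}{N-1}\Big)\ge\frac{N-2}{N-1}\,a_N\big(z_N+|z_{N-1}|\big).$$

This proves (4.3). Next, $(\mathcal F6)$ gives

$$a_N\ge\alpha(G):=\frac N{1+(N-1)e^{-\beta\psi(G)}}-1>0.$$

Thus $\xi:=\log G$ satisfies, for $t\ge s\ge T$,

$$\xi_t-\xi_s\ge\int_s^th(\xi_u)\,du-\sigma(W_t-W_s),\qquad h(\xi):=\kappa+\lambda_1\frac{N-2}{N-1}\alpha(e^\xi).\tag{4.4}$$

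• **Step C (proof of (1)).** When $\gamma>0$, the function $h$ is positive and nondecreasing, with $h(+\infty)=\gamma$. We first show that $\xi_t\to\infty$. This is immediate from (4.4) if $\sigma=0$.

If $\sigma>0$, let $\tau_n$ be the first time at which $-\sigma W$ reaches $n$, and define

$$E_{n,k}:=\Big\{\frac\gamma2(t-\tau_n)-\sigma(W_t-W_{\tau_n})>-k\ \text{ for all }t\ge\tau_n\Big\}.$$

By the strong Markov property, $\mathbb P(E_{n,k})=p_k$ does not depend on $n$, and $p_k\to1$ as $k\to\infty$. Since $\mathbb P(\limsup_nE_{n,k})\ge p_k$, there is almost surely a $k$ for which $E_{n,k}$ occurs for infinitely many $n$.

Choose $A$ with $h(A)\ge\gamma/2$. By (4.4), $\xi_{\tau_n}\ge\xi_T+\sigma W_T+n$ for large $n$. We can therefore choose $n$ such that $\tau_n\ge T$, $E_{n,k}$ occurs and $\xi_{\tau_n}\ge A+k$. Then (4.4) prevents $\xi$ from reaching $A$ after time $\tau_n$. It has drift at least $\gamma/2$ from then on, so $\xi_t\to\infty$.

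Now $h(\xi_t)\to\gamma$ and $W_t/t\to0$, so (4.4) gives $\liminf_t\xi_t/t\ge\gamma$. By (4.2), $x^*(t)\ge e^{(\gamma-o(1))t}$, which contradicts the hypothesis of (1).

• **Step D (proof of (3)).** Here $N=2$ and $\kappa=0$, so $G(t)=G(0)e^{-\sigma W_t}$. By Brownian scaling, $\int_0^ne^{-\sigma W_s}ds$ has the same law as $n\int_0^1e^{-\sigma\sqrt nW_s}ds$. Since $\min_{[0,1]}W<0$ almost surely,

$$\mathbb P\Big(\int_0^ne^{-\sigma W_s}ds\ge n^p\Big)\to1\qquad\text{for every }p\in\mathbb N.$$

Thus, almost surely, for every $p$ this inequality holds for infinitely many $n$. By (4.2), this contradicts polynomial growth of $x^*$. □

The only case of $(\mathcal F5)$ left by Theorem 4.1 is $N=2$, $\sigma=0$, $\lambda_0=\lambda_1$, which is the setting of [1]. In this case the argument of [1] gives the optimal constant once the weights are computed exactly.

**Theorem 4.2.** *Let $d=1$, $N=2$, $\sigma=0$, $\lambda_0=\lambda_1=\lambda$ and $x_2(0)-x_1(0)=d_0>0$. Suppose that, for some $m>0$, we have $L(t,y)-L(t,x)\ge md_0$ whenever $|y-x|=d_0$ and $x$ lies in the closed interval between $x^*(t)$ and $y$. Put*

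$$R_c:=\lambda d_0\tanh(\beta md_0/2).$$

*Then the following assertions hold.*

(1) *If $\liminf_{t\to\infty}|x^*(t)|/t<R_c$, then the minimizer is recurrently captured.*

(2) *Suppose that $x^*$ is $R$-Lipschitz on $[t_0,\infty)$ with $R<R_c$. Then it lies in $(x_1,x_2)$ at some time $t\ge t_0$, and it never leaves this interval after any such time.*

(3) *Under these hypotheses, $R_c$ cannot be replaced by a larger constant.*

*Proof.* By (2.3),

$$\dot x_1=\dot x_2=\lambda d_0\tanh\Big(\frac\beta2\big[L(t,x_1)-L(t,x_2)\big]\Big).$$

This velocity is at least $R_c$ when $x^*\ge x_2$, and at most $-R_c$ when $x^*\le x_1$.

If recurrent capture fails, $x^*$ eventually remains on one side of the pair. Then $|x^*(t)|\ge R_ct-C$, which proves (1) and the first claim of (2).

At a first exit time $t$, say with $x^*(t)=x_2(t)$, we would have

$$x_2(t-\tau)-x^*(t-\tau)\le(R-R_c)\tau+o(\tau)<0$$

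for small $\tau>0$. This is impossible, and (2) follows.

For (3), take $L=m|x-x^*(t)|$ with $x^*(t)=x_2(0)+1+R_ct$. The pair moves with velocity exactly $R_c$ and never reaches the minimizer. □

The convexity and slope conditions of [1] imply the hypothesis on $L$ in Theorem 4.2. Since $\tanh(u/2)>u/(2+u)$ for $u>0$, the constant $R_c$ is strictly larger than the bound in (1.1). Under our standing regularity assumptions, Theorem 4.2 therefore contains Theorem 2.1 and Corollary 2.2 of [1].

We close by recording the limits of these results. For $d\ge2$, our tracking theorems require $N=d+1$ and $\sigma=0$, and it is the circumcenter, rather than the individual particles, that is shown to approximate the minimizer. Theorem 4.1 gives recurrent capture, not permanent capture. Tracking in dimension $d\ge2$ with noise, or with more than $d+1$ particles, remains open.
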